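**Research article**

Claude

*Autonomous unpublished manuscript*

# A short convergence proof for the stochastic adaptive moments method under summable tracking error

**Abstract:** The stochastic adaptive moments method (SADAM) is a mini-batch algorithm for linear hyperspectral unmixing. Zhang and Xu proved a convergence theorem for it under assumptions on smoothness, boundedness, step sizes and the tracking error of the first moment. We give a short, self-contained proof of their whole theorem. Under the same assumptions, the usual descent estimate produces a convergent series, and the squared gradient norm is eventually bounded by a constant times the tail of that series. Hence the gradients tend to zero almost surely and in mean square. No martingale theorem or level-crossing argument is used, and the two additional hypotheses of the original almost sure statement are not needed.

**Keywords:** linear hyperspectral unmixing; stochastic adaptive moments method; tracking error; almost sure convergence

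**Mathematics Subject Classification:** 65K10, 90C15, 90C30

## 1. Introduction

A pixel of a hyperspectral image usually records a mixture of several materials. Linear hyperspectral unmixing (LHU) seeks the spectra of these materials, called endmembers, and their proportions in each pixel.

Let $y_1,\dots,y_n\in\mathbb R^p$ be the pixels after dimensionality reduction, and let $Q\in\mathbb R^{p\times p}$ be the inverse of the endmember matrix. Zhang and Xu [1] minimize

$$\varphi(Q)=\frac1{2n}\sum_{i=1}^n\operatorname{dist}^2(Qy_i,\mathcal S_p)-\frac\lambda n\log|\det Q| \tag{1.1}$$

over $\Omega=\{Q:\det Q\ne0\}$, where $\lambda>0$ and $\mathcal S_p$ is the probability simplex. Their algorithm, the stochastic adaptive moments method (SADAM), applies Adam [2] to mini-batches of pixels.

Their main result [1, Theorem 4.1] assumes smoothness, a lower bound on the objective, bounded stochastic gradients, diminishing step sizes $\tau_k$ and a summable tracking error. It states that $\sum_k\tau_k\mathbb E\|\nabla\varphi(Q^k)\|_F^2$ is finite, and hence that $\liminf_k\mathbb E\|\nabla\varphi(Q^k)\|_F^2=0$. Under two further pathwise hypotheses, it also states that $\nabla\varphi(Q^k)\to0$ almost surely. The proof first shows that the search direction is gradient-related and derives descent in expectation. It then applies the Robbins–Siegmund theorem [3] and ends with an argument by contradiction.

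For the summability statement, a shorter route is already available from the descent inequality of Guo et al. [4, Lemma 5] for Adam-type methods; see also [5] for scalar step sizes. The remaining task is to pass from summability to a limit. This is usually done by following the gradient norm as it crosses between two levels, as in Bertsekas and Tsitsiklis [6] and Li and Milzarek [7], or by invoking a separate lemma on sequences [8–10]. Bottou [11] instead estimates the increments of the squared gradient norm, using higher derivatives and a quasi-martingale theorem; see also [12, Corollary 4.12]. We borrow this choice of quantity, although (1.1) need not be twice differentiable.

This paper makes three points. First, we replace the passage from summability to a limit by a one-line inequality: the *decrease* of the squared gradient norm in one step is at most a constant times the corresponding term of the descent series. Second, the resulting proof uses no auxiliary convergence result. The shortest earlier route known to us combines [4] with one of [7–9]; we reprove the first ingredient in two lines and dispense with the second. Third, under the basic assumptions of [1], the same argument turns the lower limit into a limit and gives almost sure convergence without the pathwise hypotheses.

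Section 2 recalls SADAM, Section 3 proves the theorem, and Section 4 concludes.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\Pi$ for the Euclidean projection onto $\mathcal S_p$. The product $\odot$, matrix quotients, square roots and the addition of a scalar to a matrix all act entrywise.

## 2. The stochastic adaptive moments method (SADAM)

Fix $Q^0\in\Omega$, parameters $\rho_1,\rho_2\in[0,1)$ and $\delta>0$, and deterministic step sizes $\tau_k>0$. At iteration $k$, SADAM draws a nonempty mini-batch $B_k\subset\{1,\dots,n\}$ and computes

$$g^k=\frac1{|B_k|}\sum_{i\in B_k}\bigl(Q^ky_i-\Pi(Q^ky_i)\bigr)y_i^\top-\frac\lambda n(Q^k)^{-\top}. \tag{2.1}$$

The full batch gives $\nabla\varphi(Q^k)$. Starting from $H^0=G^0=0$, the moments are

$$H^{k+1}=\rho_1H^k+(1-\rho_1)g^k,\qquad G^{k+1}=\rho_2G^k+(1-\rho_2)\,g^k\odot g^k.$$

Put $\hat H^0=\hat G^0=0$. For $k\ge1$, put $\hat H^k=H^k/(1-\rho_1^k)$ and $\hat G^k=G^k/(1-\rho_2^k)$; these are convex combinations of the matrices $g^t$ and $g^t\odot g^t$, respectively. The update is

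$$Q^{k+1}=Q^k-\tau_kd^k,\qquad d^k=\frac{\hat H^k}{W^k},\qquad W^k=\sqrt{\hat G^k+\delta}. \tag{2.2}$$

This is the indexing of the analysis in [1, Section 4]. Algorithm 2 of [1] includes $g^k$ in the moments before taking step $k$. Everything below also holds for that version, provided $\hat H^k$ and $\hat G^k$ denote throughout the moments used in step $k$.

## 3. Convergence analysis of SADAM

We use the following parts of Assumptions 4.1–4.4 of [1]. As in that paper, the constants and the thresholds for "large $k$" are deterministic. Inequalities between random variables hold almost surely.

**Assumption 3.1** (Smoothness and lower boundedness). *The iterates lie in $\Omega$. There are $L>0$ and $\varphi_{\inf}\in\mathbb R$ such that, for all large $k$, we have $\varphi(Q^k)\ge\varphi_{\inf}$, and $\nabla\varphi$ is defined and $L$-Lipschitz on the segment $[Q^k,Q^{k+1}]$.*

This is the form in which smoothness is used in [1]. Remark 3.1 confirms that mentioning the segments imposes no new restriction.

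**Assumption 3.2** (Bounded stochastic gradients). *There is $\Gamma>0$ such that $\|g^k\|_F\le\Gamma$ for all large $k$.*

**Assumption 3.3** (Step sizes). *We have $\tau_k\to0$ and $\sum_k\tau_k=\infty$.*

**Assumption 3.4** (Summable tracking error). *The numbers $\eta_k=\mathbb E\|\hat H^k-\nabla\varphi(Q^k)\|_F^2$ satisfy $\sum_k\tau_k\eta_k<\infty$.*

The variance bound of [1] is omitted, and the condition $\sum_k\tau_k^2<\infty$ is weakened to $\tau_k\to0$. The next theorem therefore contains all three conclusions of [1, Theorem 4.1]. In its proof, (3.3) is a form of [4, Lemma 5], and the simplification lies in (3.5).

**Theorem 3.1** (Convergence of the gradients). *Under Assumptions 3.1–3.4,*

$$\sum_{k=0}^\infty\tau_k\,\mathbb E\|\nabla\varphi(Q^k)\|_F^2<\infty. \tag{3.1}$$

*Moreover,*

$$\mathbb E\|\nabla\varphi(Q^k)\|_F^2\to0\qquad\text{and}\qquad\|\nabla\varphi(Q^k)\|_F\to0\quad\text{almost surely}. \tag{3.2}$$

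*Proof.* Write

$$X^k=\nabla\varphi(Q^k),\qquad z_k=\|X^k\|_F^2+\|d^k\|_F^2,\qquad R_k=\sum_{j\ge k}\tau_jz_j.$$

There are finitely many possible mini-batches, so each quantity computed at a fixed iteration takes finitely many values. It is therefore integrable, and we may enlarge $\Gamma$ so that $\|g^k\|_F\le\Gamma$ for all $k$. The entries of $W^k$ then lie in $[1/\kappa,\kappa]$, where $\kappa=\max\{\delta^{-1/2},(\Gamma^2+\delta)^{1/2}\}$. Choose $k_0$ such that Assumption 3.1 applies and $L\tau_k\le1/(2\kappa)$ for all $k\ge k_0$. Below, $k\ge k_0$.

Summing the identity $2xd=x^2/w+wd^2-(wd-x)^2/w$ over corresponding entries $x,d,w$ of $X^k,d^k,W^k$ gives

$$2\langle X^k,d^k\rangle\ge\frac{z_k}{\kappa}-\kappa\|\hat H^k-X^k\|_F^2.$$

Hence, by $L$-smoothness and the choice of $k_0$,

$$\varphi(Q^k)-\varphi(Q^{k+1})\ge\tau_k\langle X^k,d^k\rangle-\frac L2\tau_k^2\|d^k\|_F^2\ge\frac{\tau_kz_k}{4\kappa}-\frac{\kappa\tau_k}2\|\hat H^k-X^k\|_F^2. \tag{3.3}$$

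Taking expectations and summing, we obtain

$$\mathbb ER_{k_0}\le C:=4\kappa\bigl(\mathbb E\varphi(Q^{k_0})-\varphi_{\inf}\bigr)+2\kappa^2\sum_{k\ge k_0}\tau_k\eta_k<\infty. \tag{3.4}$$

This proves (3.1). It also shows that the tails $R_k$ tend to zero almost surely and in mean.

Next, convexity of $\|\cdot\|_F^2$ and the Lipschitz bound give

$$\|X^k\|_F^2-\|X^{k+1}\|_F^2\le2\langle X^k,X^k-X^{k+1}\rangle\le2L\tau_k\|X^k\|_F\|d^k\|_F\le L\tau_kz_k. \tag{3.5}$$

Thus $\|X^k\|_F^2\le\|X^N\|_F^2+LR_k$ for every $N>k$. Since $R_k<\infty$ and $\sum_N\tau_N=\infty$, we have $\inf_{N>k}\|X^N\|_F=0$. Therefore

$$\|\nabla\varphi(Q^k)\|_F^2\le LR_k, \tag{3.6}$$

and both limits in (3.2) follow. $\square$

The same estimates give a statement that is uniform over all later iterates, and they recover the rates of [1, Corollary 4.1].

**Corollary 3.1** (Uniform convergence and iteration complexity). *Under Assumptions 3.1–3.4,*

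$$\lim_{k\to\infty}\mathbb E\sup_{j\ge k}\|\nabla\varphi(Q^j)\|_F^2=0.$$

*Let $k_0$ and $C$ be as in (3.4), let $K\ge k_0$, and put $S_K=\sum_{k=k_0}^K\tau_k$. Draw $J\in\{k_0,\dots,K\}$ independently of the iterates, with $\mathbb P(J=k)=\tau_k/S_K$. Then*

$$\mathbb E\|\nabla\varphi(Q^J)\|_F^2\le C/S_K.$$

*For $\tau_k=\tau_0/(k+1)^\gamma$, this bound is $O(K^{-(1-\gamma)})$ if $0<\gamma<1$, and $O(1/\log K)$ if $\gamma=1$.*

*Proof.* Since $R_k$ is nonincreasing, (3.6) bounds the supremum by $LR_k$ for $k\ge k_0$. The second claim follows from $S_K\,\mathbb E\|X^J\|_F^2\le\mathbb ER_{k_0}$, and the rates follow by comparing $S_K$ with an integral. $\square$

**Remark 3.1** (The smoothness assumption). In [1, Remark 4.1], smoothness is imposed on a region visited by the iterates. Such a region need not be convex, whereas the descent inequality, there and here, uses whole segments. We check that smoothness on these segments follows from nonsingularity of the iterates, Assumption 3.2 and $\tau_k\to0$.

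Enlarge $\Gamma$ as above and put $\beta=\max_i\|y_i\|_2$. Let $\sigma$ be the least singular value of $Q^k$, and choose unit vectors $u,v$ with $(Q^k)^\top u=\sigma v$. Points of $\mathcal S_p$ have norm at most one, so computing $u^\top g^kv$ from (2.1) gives

$$\frac{\lambda}{n\sigma}\le\Gamma+\sigma\beta^2+\beta,\qquad\text{whence}\qquad\sigma\ge\sigma_*:=\min\Bigl\{1,\frac{\lambda}{n(\Gamma+\beta^2+\beta)}\Bigr\}.$$

The steps have length at most $\tau_k\Gamma/\sqrt\delta\to0$. So, for large $k$, every matrix on $[Q^k,Q^{k+1}]$ has least singular value at least $\sigma_*/2$. The map $I-\Pi$ is nonexpansive, and $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. Hence $\nabla\varphi$ is Lipschitz on the segment with constant $\beta^2+4\lambda/(n\sigma_*^2)$.

**Remark 3.2** (Scope of the argument). Like the theorem of [1], Theorem 3.1 is conditional on Assumption 3.4, which we do not claim holds for a fixed mini-batch size. That assumption is what makes $\sum_k\tau_k\|d^k\|_F^2$ finite. For stochastic gradient descent with persistent noise this series generally diverges, so (3.6) does not replace the results of [6, 7, 9] in that setting.

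## 4. Conclusions

Under Assumptions 3.1–3.4, the convergence theorem of Zhang and Xu follows from two telescoping sums. The first, for the objective, produces a convergent series. The second, for the squared gradient norm, bounds that norm by the tail of the series. Together they give weighted summability, mean-square convergence and almost sure convergence of the gradients to zero.
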